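# Seeding the Biased Voter Process on an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *biased voter process*, a mutant trait with bias $r$ competes with a resident trait on a graph until one of them occupies every node. Algorithms that choose seeds for the mutant trait assume that the graph is known. We ask how much of it they need to see. We fix $r>1$ and consider connected, undirected, unweighted graphs with known numbers $n$ of nodes and $m$ of edges, accessed by degree and neighbor queries. All constants depend on $r$.

We show that with $q$ queries, the best fixation probability that can be guaranteed for a single seed, with success probability $2/3$, is $\Theta(\min\{1,q^2/m\})$. On every graph of average degree at least $Ck\log n$, no search is needed: $k$ seeds drawn in proportion to degree fixate with probability at least $1-e^{-ck}-1/n$. For fixed $k$, this density requirement is optimal up to the constant $C$. Consequently, $O(\sqrt{n\log n})$ queries always find a seed with constant expected fixation probability, while $\Omega(\sqrt n)$ are necessary even on trees.

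## 1 Introduction

Seed selection asks where a new trait should be introduced into a network so that it spreads as well as possible [Kempe et al., 2003]. The network is usually part of the input, although mapping it can be the most expensive part of an intervention. For cascade models, this has motivated algorithms that learn the network through queries [Wilder et al., 2018; Eckles et al., 2022]. In that setting, a multiplicative guarantee on general graphs requires examining almost the whole network [Wilder et al., 2018].

The *biased voter process*, also called the death-Birth Moran process, describes a trait that can be lost as well as gained. A seed set is judged by its *fixation probability*, the chance that the trait takes over. Without bias, the best seeds of an undirected graph are the nodes of highest degree [Even-Dar and Shapira, 2007]. With a bias $r>1$, Durocher et al. [2022] proved that choosing the best $k$ seeds is NP-hard and that the greedy algorithm achieves a factor $1-1/e$. Petsinis et al. [2024] obtained similar results for a heterogeneous Birth-death process. Both algorithms use the entire graph. The success of typical seeds has been studied by mean-field methods [Antal et al., 2006], and rigorously on random and almost regular graphs [Frieze and Pegden, 2024; Brewster et al., 2025].

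In this paper we ask *how many queries to an unknown graph are needed to find a good seed*. We are not aware of earlier work on this question for fixation probabilities. For $r=1$ the answer is discouraging. Attach $A$ leaves to one hidden node of a cycle. Any approximation factor above $2/(A+2)$ requires finding that node, which takes $\Omega(n/A)$ queries (cf. [Brautbar and Kearns, 2010]). So no constant factor is achievable with $o(n)$ queries. We show that a favorable bias, which makes exact optimization hard, also removes this obstacle.

Our contributions hold for each fixed $r>1$, on connected, undirected, unweighted graphs whose numbers $n$ of nodes and $m$ of edges are known.

1. With $q$ queries we find, with probability $2/3$, a seed of fixation probability $\Omega(\min\{1,q^2/m\})$. This is optimal for every $q$, even on trees (Theorems 1 and 2). In particular, $O(\sqrt m)$ queries give a constant-factor approximation for every budget.
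2. If the average degree is at least $Ck\log n$, then $k$ random seeds drawn in proportion to degree fixate with probability at least $1-e^{-ck}-1/n$ (Theorem 3). We assume neither regularity nor expansion. For fixed $k$, the statement fails at a smaller constant multiple of $\log n$ (Theorem 4).
3. In terms of $n$ alone, the number of queries needed for constant expected fixation probability lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ (Corollary 2).

## 2 Preliminaries

**Graphs.** Throughout, $G=(V,E)$ is a connected simple undirected graph with $n\ge2$ nodes and $m$ edges. Node $u$ has neighbor set $N(u)$ and degree $d_u$. The maximum degree is $\Delta$ and the average degree is $\bar d=2m/n$. For $X\subseteq V$, let $\operatorname{vol}(X)=\sum_{u\in X}d_u$, and let $E(X)$ be the set of edges inside $X$. An edge with exactly one endpoint in $X$ is *active*, and $a(X)$ counts the active edges. We write $\log$ for $\log_2$. The bias $r>1$ is fixed, and all constants, including those in asymptotic notation, may depend on it.

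**The voter process.** A configuration is the set $X$ of mutant nodes. The other nodes are residents. Let $x_u(X)=|N(u)\cap X|/d_u$. When $u$ is updated, it copies a random neighbor, where mutants have weight $r$ and residents have weight $1$. So after the update, $u$ is a mutant with probability $f(x_u(X))$, where
$$f(x)=\frac{rx}{1+(r-1)x}.$$
We update each node at the times of an independent rate-1 Poisson clock. Observed at the update times, this is the discrete process of [Durocher et al., 2022]. We denote the generator by $L$. For a function $h$ of the configuration and a stopping time $T$ of finite mean, Dynkin's formula states that
$$\mathbb E\,h(X_T)=h(X_0)+\mathbb E\int_0^T Lh(X_t)\,dt .$$

**Fixation probability.** The process is almost surely absorbed at $V$ (fixation) or at $\emptyset$ (extinction). We write $\operatorname{fp}(S)$ for the probability of fixation from $X_0=S$, and $\operatorname{fp}(v)$ when $S=\{v\}$. Since $f$ is nondecreasing in $x$ and in $r$, a coupling with common clocks and common uniform variables shows that $\operatorname{fp}(S)$ is nondecreasing in $S$ and in $r$.

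**Queries.** The nodes are labeled $1,\dots,n$, and each adjacency list has an arbitrary order. A randomized algorithm is given $r$, $n$ and $m$. A *degree query* returns $d_u$ for a chosen $u$. A *neighbor query* returns the $i$-th neighbor of $u$ for chosen $u$ and $i$. Our upper bounds on query counts use only these two types. Our lower bounds also allow *edge queries*, which return a uniformly random edge.

## 3 Bounding the Fixation Probability

Durocher et al. [2022] use $\operatorname{vol}(X)$ as a potential. Its drift can vanish even when every edge is active. Their weak-bias expansion on regular graphs charges a seed set for its active edges, which suggests the corrected potential
$$\psi(X)=\tfrac{r+1}{2}\operatorname{vol}(X)-\tfrac{r-1}{2}\,a(X)=\operatorname{vol}(X)+(r-1)|E(X)|.$$
Let $F_u=d_u+(r-1)|N(u)\cap X|$, so that $d_u\le F_u\le rd_u$. When $u$ changes type, $\psi$ changes by $\pm F_u$. A resident $u$ changes type at rate $r|N(u)\cap X|/F_u$, and a mutant $v$ does so at rate $|N(v)\setminus X|/F_v$. Hence, for any function $\varphi$,
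$$L\varphi(\psi)=\sum_{\substack{uv\in E\\ v\in X,\ u\notin X}}\left[r\,\frac{\varphi(\psi+F_u)-\varphi(\psi)}{F_u}+\frac{\varphi(\psi-F_v)-\varphi(\psi)}{F_v}\right].\tag{1}$$

Put $\alpha=(\ln r)/r$. The second part of the next lemma is a death-Birth counterpart of a supermartingale used for the Birth-death process [Giakkoupis, 2016; Goldberg et al., 2020].

**Lemma 1.** *At every configuration $X$:*

1. *$L\psi=(r-1)\,a(X)$.*
2. *If all endpoints of active edges have degree at most $D$, then $Le^{-\alpha\psi/D}\le0$.*

*Proof.* The first claim is (1) for the identity function. For the second, let $\lambda=\alpha/D$. Each summand of (1) equals
$$e^{-\lambda\psi}\left[\frac{e^{\lambda F_v}-1}{F_v}-r\,\frac{1-e^{-\lambda F_u}}{F_u}\right].\tag{2}$$
The bracket is increasing in both $F_u$ and $F_v$. It vanishes at $F_u=F_v=rD$, because $e^{\lambda rD}=r$. ∎

Optional stopping with $D=\Delta$ gives the following bound.

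**Corollary 1.** *Every seed set satisfies $\operatorname{fp}(S)\ge1-e^{-\alpha\psi(S)/\Delta}$.*

So a node of maximum degree is always a good seed. As the cycle example shows, finding one can take $\Omega(n)$ queries.

## 4 Invasion with Few Queries

In this section we determine the fixation probability that $q$ queries can secure. We prove the limitation first (Section 4.1) and then give a matching algorithm (Section 4.2).

### 4.1 Hardness of Finding a Seed

For integers $1\le b\le\sigma$ and $\ell\ge1$, the graph $H_{b,\sigma,\ell}$ consists of a *root* and $\ell$ disjoint copies of $K_{b,\sigma}$, called *clusters*. In each cluster, one node on the side of size $b$ is the *gate*. The root is adjacent to exactly the $\ell$ gates. Thus $n=1+\ell(b+\sigma)$ and $m=\ell(b\sigma+1)$. For $b=1$ the graph is a tree.

**Lemma 2.** *If a seed set $S$ in $H_{b,\sigma,\ell}$ omits the root, then*
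$$\operatorname{fp}(S)\le|S|\,\frac{\sigma}{\ell}\,e^{2r(r+2)b}.$$

*Proof.* Until the root first turns mutant, the process agrees with the *frozen* process in which the root is never updated. With $j$ mutant gates, the root turns mutant at rate $f(j/\ell)\le rj/\ell$. So $\operatorname{fp}(S)$ is at most $r/\ell$ times the expected total time that the gates spend as mutants in the frozen process. At most $|S|$ clusters contribute to this time.

Consider the frozen process on one cluster. Let $\lambda=2r/\sigma$ and $h=e^{-\lambda\psi}$. An active edge inside the cluster contributes (2) to $Lh$, and one of its endpoints has degree at least $\sigma$.

- If it is the mutant endpoint $v$, then $\lambda F_v\ge2r$, and the bracket is at least $(1+r)\lambda-r\lambda>0$.
- If it is the resident endpoint $u$, then $\lambda F_u\ge2r$, and the bracket is at least $\lambda-\lambda/2>0$.

When the gate is a mutant, its edge to the root contributes only the first term of (2), which is at least $\lambda h$. Since $\psi\le(r+1)b\sigma+1\le(r+2)b\sigma$, we obtain
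$$Lh\ge\lambda e^{-2r(r+2)b}\cdot\mathbf 1\{\text{the gate is a mutant}\}.$$
As $0\le h\le1$, Dynkin's formula bounds the expected time for which the gate is a mutant by $e^{2r(r+2)b}\sigma/(2r)$. ∎

It remains to show that the root is hard to find.

**Lemma 3.** *Suppose that an algorithm makes at most $q$ queries and returns at most $k$ nodes, where $q+k\le\sigma/4$. For some labeling of $H_{b,\sigma,\ell}$ and ordering of its adjacency lists, it returns the root with probability at most $4(q+k)/\sigma$.*

*Proof.* Choose the labeling and the orderings uniformly at random. Condition on a history in which the root has appeared in no query and no answer. By symmetry, its label is uniform among the unseen labels, of which there are at least $n-2q\ge\sigma/2$. Given also the labeling, its position in the list of any gate is uniform among the unqueried positions, of which there are at least $\sigma/2$.

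So the next degree or neighbor query names or returns the root with probability at most $4/\sigma$. An edge query returns it with probability $\ell/m\le1/\sigma$. If the root never appears, each output node is the root with probability at most $2/\sigma$. A union bound, followed by averaging over labelings and orderings, completes the proof. ∎

**Theorem 1.** *Fix $r>1$, and let $q,k,M\ge1$. For every algorithm that makes at most $q$ queries and returns a set $S$ of at most $k$ nodes, there is a tree with at most $M$ edges on which, with probability greater than $2/3$,*
$$\operatorname{fp}(S)=O\big(k(q+k)^2/M\big).$$

*Proof.* Let $\sigma=13(q+k)$. The claim is trivial if $M\le\sigma$. Otherwise, apply Lemmas 2 and 3 to $H_{1,\sigma,\ell}$ with $\ell=\lfloor M/(\sigma+1)\rfloor$. ∎

### 4.2 An Optimal Algorithm

By Lemma 1, an invasion is likely to keep growing unless it meets a node whose degree is large compared with its potential. Such a node is itself a promising seed. We therefore simulate invasions and move the seed to the nodes that obstruct them. Simulating only the steps that change the configuration, and stopping at a large potential, are techniques used to estimate Birth-death fixation probabilities [Chatterjee et al., 2017; Goldberg et al., 2020].

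**Trials.** For $1\le D\le B$, a *$(D,B)$-trial from $v$* simulates the process from $\{v\}$. If an endpoint of an active edge has degree greater than $D$, the trial stops and *reports* such a node. Otherwise it stops when $\psi\ge B$ or the process is absorbed.

A trial takes $O(B)$ queries in expectation. It begins by querying $d_v$, and reports $v$ if $d_v>D$. After that, it suffices to read the neighbors of $v$ and their degrees, and to do the same for each node $u$ that turns mutant, at a cost of $2d_u$. This cost accrues at rate
$$\sum_{u\notin X}2d_u\,\frac{r|N(u)\cap X|}{F_u}\le2r\,a(X).$$
The trial ends at a time $T$ with $\psi\le B+rD$. By Lemma 1 and Dynkin's formula,
$$\mathbb E\int_0^Ta(X_t)\,dt\le\frac{B+rD}{r-1}=O(B).$$

**Climbing.** Let $K$ be a sufficiently large integer constant. The procedure $\mathrm{Climb}(J)$ starts with an arbitrary node $v$ and performs stages $j=0,\dots,J$. In stage $j$ it does the following.

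1. Put $i=J+1-j$ and $B_j=Ki\,2^j$.
2. Run $Ki^3$ independent $(2^j,B_j)$-trials from $v$.
3. If any trial reports a node, replace $v$ by a reported node.

After the last stage it returns $v$.

**Lemma 4.** *Let $p=(1-e^{-\alpha/2})/2$. $\mathrm{Climb}(J)$ makes $O(2^J)$ queries in expectation. With probability at least $19/20$, it returns a node $v$ with*
$$\operatorname{fp}(v)\ge p\,\big(1-e^{-\alpha2^J/\Delta}\big).$$

*Proof.* The expected number of queries is $O\big(\sum_{i\ge1}i^42^{J+1-i}\big)=O(2^J)$.

Let $\pi_j(v)$ be the probability that a stage-$j$ trial from $v$ reports a node. Call stage $j$ *misleading* if its starting node has $\pi_j(v)>K^{-1/2}i^{-2}$ and yet no trial reports. This has probability at most $e^{-i\sqrt K}$. For large $K$, with probability at least $19/20$ no stage is misleading. Assume this, and let $v$ be the output.

By Corollary 1 and the strong Markov property, it suffices to show that a fresh process from $\{v\}$ fixates or reaches $\psi\ge2^J$ with probability at least $p$.

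Let $j_0$ be the last stage with a report, and put $j_0=-1$ if there is none. Then $\psi(\{v\})=d_v>2^{j_0}$, so we are done if $j_0=J$. Otherwise, every stage $j>j_0$ started from $v$ and had no report. Hence $\pi_j(v)\le K^{-1/2}i^{-2}$ for all these stages.

Let $R_j$ be the event that the fresh process fixates or reaches $\psi\ge B_j$. If $R_j$ fails, then one of two things happens. Either the corresponding stage-$j$ trial reports, or the process dies out while all endpoints of active edges have degree at most $2^j$. Until this degree condition fails, $e^{-\alpha\psi/2^j}$ is a supermartingale by Lemma 1, and it equals $1$ at extinction. Applying optional stopping from time $0$ gives
$$\Pr[\neg R_{j_0+1}]\le\pi_{j_0+1}(v)+e^{-\alpha/2}.$$
For $j>j_0+1$, applying it from the first time that $\psi\ge B_{j-1}$ gives
$$\Pr[R_{j-1}\setminus R_j]\le\pi_j(v)+e^{-\alpha B_{j-1}/2^j}\le\pi_j(v)+e^{-\alpha Ki/2}.$$
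Summing these bounds, for large $K$,
$$\Pr[R_J]\ge1-e^{-\alpha/2}-\sum_{i\ge1}\big(K^{-1/2}i^{-2}+e^{-\alpha Ki/2}\big)\ge p.$$
Since $B_J\ge2^J$, the lemma follows. ∎

Climbing works well when $\Delta$ is small. When $\Delta$ is large, random sampling finds a node of maximum degree. Balancing the two gives the main result of this section.

**Theorem 2.** *Fix $r>1$. For every $q\ge1$, there is an algorithm that makes at most $q$ queries and, on every connected undirected graph, returns with probability at least $2/3$ a node $v$ with*
$$\operatorname{fp}(v)=\Omega\big(\min\{1,q^2/m\}\big).$$

*Proof.* For a power of two $B=2^J$ with $1\le B\le\sqrt m$, put $\Delta_0=m/B$ and consider the following routine.

1. If $\Delta_0<n$, sample $\lceil3n/\Delta_0\rceil$ uniformly random nodes. Read all their neighbors and the degrees of these neighbors.
2. If a degree of at least $\Delta_0$ was seen, return a node of the largest degree seen. Otherwise return $\mathrm{Climb}(J)$.

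The first step costs at most $(4n/\Delta_0)(1+2\bar d)=O(B)$ queries in expectation. So the whole routine has expected cost at most $C_0B$, for a constant $C_0$.

If $\Delta\ge\Delta_0$, then with probability at least $1-e^{-3}>19/20$ some sampled node is adjacent to a node of degree $\Delta$. The output then has $\operatorname{fp}(v)\ge1-e^{-\alpha}$ by Corollary 1. If $\Delta<\Delta_0$, then Lemma 4 gives $\operatorname{fp}(v)\ge p(1-e^{-\alpha B^2/m})$ with probability at least $19/20$. In both cases $\operatorname{fp}(v)=\Omega(B^2/m)$.

Choose the largest admissible $B$ with $10C_0B\le q$, and abort the routine if it would exceed $q$ queries. By Markov's inequality this happens with probability at most $1/10$. If no such $B$ exists, then $q=O(1)$, and every node has $\operatorname{fp}(v)=\Omega(1/m)$ by Corollary 1. ∎

Theorems 1 and 2 match for every constant number of seeds. Since $\operatorname{fp}$ is monotone and at most $1$, taking $q=\lceil\sqrt m\rceil$ also gives a constant-factor approximation for every budget $k$.

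## 5 Invasion from Random Seeds

The bound $O(\sqrt m)$ weakens as the graph gets denser. We now show that dense graphs are in fact easier. Call a seed *degree-proportional* if it equals $v$ with probability $d_v/2m$, that is, if it is a random endpoint of a random edge.

Corollary 1 does not suffice here, since such a seed may have degree far below $\Delta$. Instead, we find subgraphs in which mutants can survive for a long time even if the rest of the graph is always resident. Once they outlive the absorption time, they have fixated.

By monotonicity in $r$, we may assume $r\le2$ until the end of the proof of Theorem 3. Put
$$\kappa=r^{1/3}-1<\tfrac13,\qquad\gamma=\frac{\kappa}{8(1+\kappa)}.$$
Considering $x\le\kappa$ and $x\ge\kappa$ separately gives
$$f(x)\ge\min\{(1+\kappa)^2x,\ \kappa\}.\tag{3}$$

### 5.1 Cores and Leaders

For $\theta\colon V\to[0,1]$, let $\bar\theta_u$ be the average of $\theta$ over $N(u)$. Put $w_{uv}=\theta_u\theta_v$ if $uv\in E$, and $w_{uv}=0$ otherwise. For disjoint sets $A$ and $A'$, let $w(A,A')$ be the total weight of the edges between them.

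A *core* is a nonempty set $W$, together with a function $\theta$ that vanishes outside $W$, such that:

- **(C1)** $d_u\ge\gamma\bar d$ for all $u\in W$.
- **(C2)** $\theta_u\bar\theta_u\ge\gamma$ and $\theta_u\le(1+\kappa)\bar\theta_u$ for all $u\in W$.
- **(C3)** $w(A,W\setminus A)\ge\dfrac{\gamma\operatorname{vol}(A)}{2\log n}$ for all $A\subseteq W$ with $\operatorname{vol}(A)\le\operatorname{vol}(W)/2$.

Degrees and volumes always refer to $G$. A *leader* of the core is a node of largest degree in $W$. Different cores may overlap.

To find cores, we maximize a density with a small penalty for size. This is a standard way to extract expanders (cf. [Komlós and Szemerédi, 1996]).

**Lemma 5.** *The nodes that lead some core have total volume at least $2\gamma m$.*

*Proof.* Suppose not. Let $U$ consist of the nodes that lead no core and have degree at least $\gamma\bar d$. The nodes of smaller degree have volume at most $2\gamma m$, so $\operatorname{vol}(V\setminus U)<4\gamma m$. Hence $U\neq\emptyset$ and
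$$2|E(U)|\ge\operatorname{vol}(U)-\operatorname{vol}(V\setminus U)\ge(1-4\gamma)\operatorname{vol}(U).$$
Define
$$\mathcal E(\theta)=2\sum_{uv\in E}\theta_u\theta_v-\frac1{1+\kappa}\sum_ud_u\theta_u^2 .$$
Since $1/(1+\kappa)=1-8\gamma$, we have $\mathcal E(\mathbf 1_U)\ge4\gamma\operatorname{vol}(U)$.

Choose a nonempty $W\subseteq U$ and a function $\theta\colon V\to[0,1]$ vanishing outside $W$ that together maximize
$$\frac{\mathcal E(\theta)}{\operatorname{vol}(W)}-\gamma\,\frac{\log\operatorname{vol}(W)}{\log n}.$$
The penalty lies in $[0,2\gamma]$, so $\omega:=\mathcal E(\theta)/\operatorname{vol}(W)\ge2\gamma$. By maximality, every $A\subseteq W$ satisfies
$$\mathcal E(\theta\mathbf 1_A)\le\operatorname{vol}(A)\left(\omega-\frac{\gamma}{\log n}\log\frac{\operatorname{vol}(W)}{\operatorname{vol}(A)}\right),\tag{4}$$
where both sides are read as $0$ for $A=\emptyset$. We check that $(W,\theta)$ is a core.

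Condition (C1) holds because $W\subseteq U$.

For (C2), apply (4) to $W\setminus\{u\}$ to get
$$2d_u\theta_u\bar\theta_u\ge\mathcal E(\theta)-\mathcal E(\theta\mathbf 1_{W\setminus\{u\}})\ge\omega d_u\ge2\gamma d_u .$$
In particular $\theta_u>0$, so maximality forces $\partial\mathcal E/\partial\theta_u\ge0$. This is the inequality $\theta_u\le(1+\kappa)\bar\theta_u$.

For (C3), apply (4) to $A$ and to $W\setminus A$:
$$2w(A,W\setminus A)=\mathcal E(\theta)-\mathcal E(\theta\mathbf 1_A)-\mathcal E(\theta\mathbf 1_{W\setminus A})\ge\frac{\gamma\operatorname{vol}(A)}{\log n}.$$

So $U$ contains a core, and hence a leader, which is a contradiction. ∎

### 5.2 Survival and Fixation

**The thinned process.** Fix a number of seeds $k$ and put $\tau=\kappa/k$. Given a core $(W,\theta)$ and a set $Y\subseteq W$, define for $u\in W$
$$y_u=\frac{x_u(Y)}{\tau\bar\theta_u},\qquad s_u=\min\{y_u,1\},\qquad g_u=\tau\theta_u\big(s_u+\kappa s_u(1-s_u)\big).$$
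In the *thinned process*, each $u\in W$ is updated at rate $1$, and belongs to $Y$ after the update with probability $g_u$. We denote its generator by $L'$. The map $s\mapsto s+\kappa s(1-s)$ increases from $0$ to $1$ on $[0,1]$. Together with (C2), this gives
$$g_u\le\min\{(1+\kappa)^2x_u(Y),\ \kappa/k\}.\tag{5}$$

Intuitively, the thinned process spends part of the bias on replacing what is lost to the outside of $W$. The remaining bias pushes the density at $u$ towards $\tau\theta_u$. The next lemma shows that this keeps the process alive. Its proof is a drift calculation, given in Appendix A.

**Lemma 6.** *There are constants $c_1,C>0$ such that, if $\bar d\ge Ck\log n$, every core has a nonincreasing function $h\colon2^W\to(0,1]$ with the following properties.*

1. *$h(\emptyset)=1$, and $h(\{v\})\le e^{-c_1}$ for each leader $v$ of the core.*
2. *$L'h(Y)\le n^{-6}$ for all $Y\subseteq W$.*

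By (3) and (5), one voter process has room for $k$ thinned processes at once, even when their cores overlap. Below we enlarge $C$ when needed. This also makes $n$ large, since $n>\bar d\ge C$.

**Lemma 7.** *If $\bar d\ge Ck\log n$ and $S$ contains $j\le k$ distinct leaders, then $\operatorname{fp}(S)\ge1-e^{-c_1j}-1/n$.*

*Proof.* Let the leaders be $v_1,\dots,v_j$. For each $v_i$, fix a core $W_i$ that it leads, and let $h_i$ be the function from Lemma 6. We run the voter process $X$ from $S$ and maintain disjoint color classes $Y^i\subseteq X\cap W_i$, starting from $Y^i=\{v_i\}$.

Let $g^i_u$ be the thinned update probability computed from $Y^i$, with $g^i_u=0$ for $u\notin W_i$. By (5), disjointness and (3),
$$\sum_ig^i_u\le\min\{(1+\kappa)^2x_u(X),\ \kappa\}\le f(x_u(X)).$$
So when $u$ is updated, we can make it a mutant of color $i$ with probability $g_u^i$, an uncolored mutant with probability $f(x_u(X))-\sum_ig_u^i$, and a resident otherwise. Then $X$ is the voter process and each $Y^i$ is a thinned process.

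Consider $\Pi=\prod_ih_i(Y^i)$. A transition changes two factors only when a node switches from one color to another. One of these factors then weakly increases and the other weakly decreases, so the product of their changes is nonpositive. The drift of $\Pi$ is therefore at most
$$\sum_i(L'h_i)\prod_{i'\ne i}h_{i'}\le kn^{-6}\le n^{-5}.$$
Since $\Pi=1$ whenever $X=\emptyset$,
$$\Pr[X_t=\emptyset]\le\mathbb E\,\Pi_t\le e^{-c_1j}+tn^{-5}.$$

Before absorption we have $L\psi\ge r-1$, and always $\psi\le(r+1)m$. So the absorption time $T$ has mean $O(n^2)$. Taking $t=n^{7/2}$ gives
$$1-\operatorname{fp}(S)\le\Pr[X_t=\emptyset]+\Pr[T>t]\le e^{-c_1j}+O(n^{-3/2}).$$
The last term is at most $1/n$ when $C$ is large. ∎

We can now prove the main result of this section.

**Theorem 3.** *For every $r>1$ there are $c,C>0$ with the following property. Let $k\ge1$, let $G$ be a connected undirected graph with $\bar d\ge Ck\log n$, and let $S$ be the set formed by $k$ independent degree-proportional seeds. Then*
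$$\mathbb E\,\operatorname{fp}(S)\ge1-e^{-ck}-1/n .$$

*Proof.* Draw the seeds one at a time. By Lemma 5, whatever the earlier draws were, the next seed is a new leader with probability at least
$$\gamma-\frac{k\Delta}{2m}\ge\gamma-\frac{k}{\bar d}\ge\frac\gamma2 .$$
So the number $j$ of distinct leaders in $S$ satisfies
$$\mathbb E\,e^{-c_1j}\le\Big(1-\frac\gamma2(1-e^{-c_1})\Big)^k=:e^{-ck}.$$
Now apply Lemma 7. ∎

Uniformly random seeds would not suffice. On $K_{b,n-b}$ with $\log n\ll b\ll n$, a uniform seed dies before reproducing with probability $1-o(1)$. The logarithmic density is also necessary.

**Theorem 4.** *Fix $r>1$ and $k\ge1$. There are arbitrarily large connected graphs with minimum degree $\Omega(\log n)$ on which $k$ degree-proportional seeds have expected fixation probability $O(n^{-1/6})$. Every algorithm that makes $o(n^{1/3})$ queries, including edge queries, and returns $k$ seeds achieves expected fixation probability $o(1)$ on suitably labeled and ordered copies of these graphs.*

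*Proof.* Take $H_{b,\sigma,\ell}$ with $\ell=\sigma^2$ and $b=\lfloor(\ln\sigma)/(4r(r+2))\rfloor$. Then $n=\Theta(\sigma^3)$ and the minimum degree is $b$. By Lemma 2, any $k$ seeds that omit the root fixate with probability at most $k\sigma^{-1/2}$. A degree-proportional seed is the root with probability at most $1/\sigma$, which proves the first claim. Lemma 3 gives the second. ∎

Finally, we combine the sparse and dense cases. We use the result of Eden et al. [2023, Theorem 3.2] that, given $n$ and $m$, an exactly uniform edge can be sampled with $O(n/\sqrt m)$ degree and neighbor queries in expectation.

**Corollary 2.** *Fix $r>1$. With $O(\sqrt{n\log n})$ queries one can find, on every connected undirected graph, a node $v$ with $\mathbb E\,\operatorname{fp}(v)=\Omega(1)$. This is impossible with $o(\sqrt n)$ queries, even on trees.*

*Proof.* Take $c$ and $C$ from Theorem 3, with $C\ge2/(1-e^{-c})$. If $\bar d<C\log n$, apply Theorem 2 with $q=\lceil\sqrt m\rceil$.

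Otherwise, return a random endpoint of a uniform edge. By Theorem 3 with $k=1$, this gives $\mathbb E\,\operatorname{fp}(v)\ge(1-e^{-c})/2$. The expected cost is $O(\sqrt n)$. By Markov's inequality, aborting at a large constant multiple of this cost preserves half of the bound.

For the lower bound, fix $\delta>0$ and take $H_{1,\sigma,\ell}$ with $\sigma=\lceil\delta\ell\rceil$ and $\ell\to\infty$. Then $\sigma$ has the order of $\sqrt n$. By Lemmas 2 and 3, $o(\sqrt n)$ queries achieve expected fixation probability at most $O(\delta)+o(1)$. Since $\delta$ is arbitrary, no positive constant can be guaranteed. ∎

## 6 Conclusion

We have studied how much of an undirected graph must be seen to seed the voter process with a fixed bias $r>1$. In the worst case, the fixation probability that can be secured grows quadratically with the number of queries and becomes constant at $\Theta(\sqrt m)$ queries. Once the average degree exceeds a suitable multiple of $\log n$, endpoints of random edges are already good seeds.

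Our bounds in terms of $n$ alone differ by a factor of $\sqrt{\log n}$, and we have not closed this gap. We have also not optimized the constants, which deteriorate as $r\to1$. The exact trade-off when $r$ tends to $1$, or when the number of seeds grows with $n$, remains open.

## A Appendix

**Proof of Lemma 6.** All nodes below belong to $W$. A sum over $u,v$ runs over ordered pairs, and a sum over $uv$ runs over edges. Let $D$ be the largest degree in $W$, and put
$$\mu_u=\sum_vw_{uv}=d_u\theta_u\bar\theta_u\in[\gamma d_u,\,d_u].$$
With $\beta=\kappa/32$, define
$$\Psi(Y)=\tau\sum_u\mu_u\Big(s_u-\frac{s_u^2}{2}\Big),\qquad h=e^{-\beta\Psi/D}.$$
As a function of $y_u$, the term $s_u-s_u^2/2$ has derivative $1-s_u$, which lies in $[0,1]$ and is 1-Lipschitz. So $h$ is nonincreasing in $Y$, and $h(\emptyset)=1$.

Adding or removing a neighbor of $u$ changes $y_u$ by $\delta_u=1/(\tau d_u\bar\theta_u)$. We have $\tau\mu_u\delta_u=\theta_u$. Condition (C2) implies $\bar\theta_u\ge\gamma$, so (C1) gives
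$$\delta_u\le\eta:=\frac1{\tau\gamma^2\bar d}\le\frac1{\kappa\gamma^2C\log n}.$$
We take $C$ large enough that $\eta\le1$. For a leader $v$,
$$\Psi(\{v\})\ge\frac12\sum_{u\in N(v)}\tau\mu_u\delta_u=\frac{D\bar\theta_v}{2}\ge\frac{\gamma D}{2}.$$
This proves the first claim with $c_1=\beta\gamma/2$. We prove the second claim in three steps.

*Step 1: linearization.* Fix $Y$, and let $\partial_v=\Psi(Y\cup\{v\})-\Psi(Y\setminus\{v\})$. Then $0\le\partial_v\le\sum_{u\in N(v)}\theta_u\le D$. Taylor's theorem gives $|\partial_v-\Lambda_v|\le\varepsilon_v$, where
$$\Lambda_v=\sum_{u\in N(v)}\theta_u(1-s_u),\qquad\varepsilon_v=\eta\sum_{u\in N(v):\,y_u\le2}\theta_u\le D.$$
A neighbor with $y_u>2$ causes no error, because $s_u=1$ both before and after the change.

Node $v$ changes state at rate $\rho_v=|g_v-\mathbf 1_Y(v)|$. We use $e^t\le1+t+t^2$ for $|t|\le1$, together with $\partial_v^2\le2\Lambda_v^2+2D\varepsilon_v$, to obtain
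$$\frac D\beta\cdot\frac{L'h}{h}\le-\sum_v\big(g_v-\mathbf 1_Y(v)\big)\Lambda_v+3\sum_v\rho_v\varepsilon_v+\frac{2\beta}D\sum_v\rho_v\Lambda_v^2.\tag{6}$$

*Step 2: the three sums.* Put $z_v=\mathbf 1_Y(v)/(\tau\theta_v)$ and $\Gamma_v=s_v+\kappa s_v(1-s_v)$. The definitions give
$$g_v-\mathbf 1_Y(v)=\tau\theta_v(\Gamma_v-z_v),\qquad\rho_v\le\tau\theta_v(2s_v+z_v),$$
$$\sum_vw_{uv}z_v=\mu_uy_u,\qquad y_u(1-s_u)=s_u(1-s_u).$$
Define
$$Q_1=\sum_u\mu_us_u(1-s_u)^2,\qquad Q_2=\sum_{uv}w_{uv}(s_u-s_v)^2,$$
and let $Q=Q_1+Q_2$ and $Z=\sum_u\mu_us_u$.

For the first sum in (6),
$$\begin{aligned}
\frac1\tau\sum_v\big(g_v-\mathbf 1_Y(v)\big)\Lambda_v
&=\sum_{u,v}w_{uv}(1-s_u)(\Gamma_v-z_v)\\
&=\sum_u\mu_u(1-s_u)(\Gamma_u-s_u)+\sum_{uv}w_{uv}(s_v-s_u)(\Gamma_v-\Gamma_u)\\
&\ge\kappa Q.
\end{aligned}$$
The last step holds because $s+\kappa s(1-s)$ has slope at least $1-\kappa\ge\kappa$ on $[0,1]$.

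For the second sum, $y_u\le2$ implies $y_u\le2s_u$, so
$$\sum_v\rho_v\varepsilon_v\le\tau\eta\sum_{u:\,y_u\le2}\ \sum_vw_{uv}(2s_v+z_v)\le4\tau\eta Z.$$

For the third sum, the Cauchy–Schwarz inequality gives $\Lambda_v^2\le D\sum_{u\in N(v)}\theta_u(1-s_u)^2$. We also have $s_v(1-s_u)^2\le2s_v(1-s_v)^2+2(s_u-s_v)^2$. Hence
$$\frac1D\sum_v\rho_v\Lambda_v^2\le\tau\sum_{u,v}w_{uv}(2s_v+z_v)(1-s_u)^2\le\tau(5Q_1+8Q_2)\le8\tau Q.$$

Substituting these bounds into (6), and using $16\beta=\kappa/2$, gives
$$\frac{D}{\beta\tau}\cdot\frac{L'h}{h}\le-\frac\kappa2Q+12\eta Z.\tag{7}$$

*Step 3: expansion.* Let $A=\{u:s_u>1/2\}$. We distinguish two cases.

First, suppose that $\operatorname{vol}(A)\le\operatorname{vol}(W)/2$. We bound the boundary of $A$ in terms of $Q$, by a discrete form of an argument of Modica and Mortola [1977]. Consider an edge with $u\in A$ and $v\notin A$. If $s_v\le1/4$, then $(s_u-s_v)^2\ge1/16$. Otherwise $s_v(1-s_v)^2\ge1/16$. Thus $w(A,W\setminus A)\le16Q$.

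Moreover, $\sum_{u\notin A}\mu_us_u\le4Q_1$. By (C3),
$$Z\le4Q+\operatorname{vol}(A)\le\frac{36\log n}{\gamma}\,Q.$$
For $C\ge864/(\kappa^2\gamma^3)$, inequality (7) now gives $L'h\le0$.

Second, suppose that $\operatorname{vol}(A)>\operatorname{vol}(W)/2$. A leader $v$ has $\bar\theta_v\ge\gamma$, so it has at least $\gamma D$ neighbors in $W$. By (C1), $\operatorname{vol}(W)\ge\gamma^2\bar dD$. Since $s_u-s_u^2/2\ge3/8$ on $A$,
$$\Psi(Y)\ge\tfrac38\tau\gamma\operatorname{vol}(A)\ge\tfrac16\tau\gamma^3\bar dD\ge\tfrac16\kappa\gamma^3CD\log n .$$
So $h(Y)\le n^{-7}$ for large $C$. The total transition rate is at most $n$, and each transition multiplies $h$ by at most $e^\beta\le2$. Therefore $L'h(Y)\le n\,h(Y)\le n^{-6}$. ∎
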